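# The Exact Strong Regret of Online CMDPs under Constant Strong Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zuo, Wang and He (2026) showed that an unknown episodic constrained Markov decision process (CMDP) can be learned with $\tilde O(T^{5/6})$ strong regret and $\tilde O(1)$ strong violation. We determine the optimal strong regret in their setting, including its leading constant, on every instance. Our algorithm needs neither a safe policy nor the Slater gap. With probability $1-\delta$, its strong violation is bounded independently of $T$ and its $t$-th policy is $\tilde O(t^{-1/2})$-optimal for every $t$. As $T\to\infty$ and $\delta\to0$ with $\log(1/\delta)=T^{o(1)}$, its expected strong regret is
$$(\Gamma+o(1))\sqrt{8T\log(1/\delta)}.$$
Here $\Gamma$ is the value of an explicit control problem over the optimal policies, and it is bounded independently of the numbers of states, actions and constraints. We prove a matching lower bound for every CMDP satisfying Slater's condition. An example shows that attaining $\Gamma$ can require switching between optimal policies.

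## 1 Introduction

An agent learning a CMDP must collect reward while respecting constraints that it does not yet know. Strong regret and strong violation sum the positive parts of its errors, so a good episode cannot compensate for a bad one.

The FlexDOME algorithm of Zuo, Wang and He (2026) tightens the constraints by a margin of order $t^{-1/6}$. Their main theorem gives $\tilde O(1)$ strong violation and $\tilde O(T^{5/6})$ strong regret. They also prove last-iterate convergence, for a known model and a different tuning. Since every unit of margin costs reward, we ask:

> *On a given CMDP, exactly how much reward must be sacrificed to keep the strong violation bounded?*

We answer with **Plan**ning with **CA**librated **M**argins (PlanCAM) and a matching lower bound.

1. **Finite time.** With Slater gap $\Xi$, PlanCAM has strong regret $\tilde O(\sqrt T/\Xi)$ and strong violation $\tilde O(1/\Xi)$, the latter independent of $T$. Its iterates converge at rate $\tilde O(t^{-1/2})$ in the same run, with the model unknown.
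2. **Exact constant.** Its expected strong regret is $(\Gamma+o(1))\sqrt{8T\log(1/\delta)}$, where $\Gamma\le H^2/\Xi$. No uniqueness or nondegeneracy assumption is needed.
3. **Optimality on each instance.** No learner improves on $\Gamma$, even if it is tailored to the instance and is allowed $\sqrt T$ violation.

The finite-time bounds have large polynomial factors in $S,A,H$, which we have not optimized. PlanCAM solves linear programs and performs one finite search, for which we make no efficiency claim. The search can be skipped for item 1, and for item 2 when the optimal occupancy measure is unique.

**Related Work.** Efroni et al. (2020) obtain $\tilde O(\sqrt T)$ for both strong metrics by linear programming, and Stradi et al. (2025b) do so by policy optimization. Müller et al. (2024), Kitamura et al. (2024) and Tran et al. (2026) analyze regularized primal-dual methods, with slower rates.

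The closest work on bounded violation is by Stradi et al. (2025a), who also prove a worst-case $\Omega(\sqrt T/\Xi)$ lower bound. Zuo and Stradi (2026) match that order given a safe policy. Both papers allow adversarial losses and bound signed regret, with leading terms that grow with the state and action spaces. Zuo, Stradi, Xue and Vakili (2026) give variance-dependent bounds for the different problem of step-wise constraints. None of these works identifies the leading constant.

| Algorithm | Regret | Strong violation | Needs a safe policy |
|---|---|---|---|
| Stradi et al. (2025b) | $\tilde O(\sqrt T)$, strong | $\tilde O(\sqrt T)$ | no |
| Stradi et al. (2025a) | $\tilde O(\sqrt T)$, signed | $\tilde O(1)$ | no |
| Zuo and Stradi (2026) | $\tilde O(\sqrt T)$, signed | $0$ | yes |
| FlexDOME | $\tilde O(T^{5/6})$, strong | $\tilde O(1)$ | no |
| **PlanCAM** | $(\Gamma+o(1))\sqrt{8T\log(1/\delta)}$, strong, in mean | independent of $T$ | no |

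We borrow several ideas:

- Pessimistic linear programs appear in Liu et al. (2021), and guarantees for every played policy in Liu et al. (2024).
- Inverse-count exploration follows Ménard et al. (2021). Exploring in inverse proportion to suboptimality follows Simchi-Levi and Xu (2022).
- Our bias correction and its variance are those of efficient off-policy evaluation (Kallus and Uehara, 2020).
- Bennouna and Van Parys (2021) prove that variance penalties are optimal in static problems.
- The change of measure follows Lai and Robbins (1985). Estimating a lower-bound program and then following its solution is the strategy of Graves and Lai (1997).

## 2 Preliminaries

**Notation.** We write $[a]_+=\max\{a,0\}$. The symbol $\tilde O$ hides logarithms and polynomials in $S,A,H$. Constants $C$ and the symbols $O(\cdot)$, $o(\cdot)$ may depend on the CMDP and on objects declared fixed, but not on the sample path.

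**Constrained Markov decision process.** There are $S$ states, $A$ actions, $H$ steps, $m\ge1$ constraints and a fixed initial state $s_1$. At $x=(h,s,a)$ the agent observes a reward $\tilde r\in[0,1]$, utilities $\tilde d\in[0,1]^m$ and a next state $s'$, drawn afresh from an unknown law $\nu_x$. We write $p_x$ for the law of $s'$. Each step also reveals an independent threshold sample $\tilde\alpha_h\in[0,H]^m$ from an unknown law $\mathcal L$ with mean $\alpha$. Fixed thresholds are a special case.

To treat all observations alike, we add a step $h=0$ with a single triple $x_0$ leading to $s_1$. Define signals $\tilde g_0,\dots,\tilde g_m$ by
$$(\tilde g_0,\tilde g_i)=\Big(0,\,-\tfrac1H\textstyle\sum_h\tilde\alpha_{i,h}\Big)\ \text{ at }x_0,\qquad(\tilde g_0,\tilde g_i)=(\tilde r,\tilde d_i)\ \text{ elsewhere}.$$
Let $\mathcal X$ be the set of all triples and $X=SAH+1$ its size. Throughout, $i\in[m]$ and $j\in\{0,\dots,m\}$.

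**Value and objective functions.** A Markov policy $\pi$ has occupancy measure $q^\pi$, which lies in a polytope $\mathcal Q$. Conversely, an occupancy measure $q$ is generated by $\pi^q_h(a|s)\propto q(h,s,a)$, taken uniform where the state marginal $q_h(s)$ vanishes.

Let $g_j$ be the mean of $\tilde g_j$, let $V^\pi_{j,h}$ be its value function, and put $V_j^\pi=g_j^\top q^\pi$. Thus $V_0^\pi$ is the expected reward, and $V_i^\pi$ is the expected utility minus $\alpha_i$. A policy is *feasible* if $V_i^\pi\ge0$ for all $i$. The best feasible reward is $V^\star$, and $\mathcal Q^\star$ is the set of optimal occupancy measures.

For functions $W_h:\mathcal S\to[0,H]$ with $W_{H+1}=0$, put $Y_j[W]=\tilde g_j+W_{h+1}(s')$ and $Y_j^\pi=Y_j[V^\pi_{j,\cdot}]$. Means and variances at $x$ are denoted $\mathbb E_x$ and $\mathrm{Var}_x$.

**Training protocol.** In episode $t=0,\dots,T-1$ the learner selects a Markov policy $\pi_t$, using past data and possibly internal randomness. As in FlexDOME, it is scored by
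$$\mathcal R_T(r)=\sum_{t<T}[V^\star-V_0^{\pi_t}]_+,\qquad\mathcal R_T(d)=\max_i\sum_{t<T}[-V_i^{\pi_t}]_+.$$

**Assumption 2.1.** The Slater gap $\Xi=\max_\pi\min_iV_i^\pi$ is positive.

This is assumed throughout. Note that $\Xi\le H$.

**The price of safety.** The set of optimal multipliers, and the price of a vector of margins $y\ge0$, are
$$\Lambda^\star=\Big\{\lambda\ge0:\ V_0^\pi+\textstyle\sum_i\lambda_iV_i^\pi\le V^\star\ \ \forall\pi\Big\},\qquad\mathsf P(y)=\max_{\lambda\in\Lambda^\star}\lambda^\top y.$$
Linear programming duality shows that $\Lambda^\star\neq\emptyset$. Testing a policy with slack $\Xi$ gives $\|\lambda\|_1\le H/\Xi$ on $\Lambda^\star$.

For $q\in\mathcal Q$ and $w\in\mathbb R_+^{\mathcal X}$, with $0/0=0$, let
$$\sigma_i(q,w)=\Big(\sum_x\frac{q(x)^2\,\mathrm{Var}_x(Y_i^{\pi^q})}{w(x)}\Big)^{1/2},\qquad f(q,w)=\mathsf P\big(\sigma(q,w)\big).$$
The quantity $\sigma_i(q,w)$ is the standard error in evaluating constraint $i$ for $\pi^q$ from $w(x)$ samples at each $x$.

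**Definition 2.2.** A *schedule* is a step function $q:[0,1]\to\mathcal Q^\star$. Writing $w(z)=\int_0^zq$, set
$$\Gamma=\frac12\inf_{\text{schedules}}\int_0^1f\big(q(z),w(z)\big)\,dz.$$

A constant schedule gives $\Gamma\le f(q,q)$. By the law of total variance, $\sigma_i(q,q)^2$ is at most the variance of the episode's total signal, which lies in $[-H,H]$. Hence $\Gamma\le H^2/\Xi$. If $\mathcal Q^\star=\{q^\star\}$, then
$$\Gamma=\max_{\lambda\in\Lambda^\star}\sum_i\lambda_i\Big(\sum_xq^\star(x)\,\mathrm{Var}_x(Y_i^{\pi^\star})\Big)^{1/2}.$$

## 3 PlanCAM

### 3.1 The Two-Phase Scheme

Phase I uses conservative margins and plays the least explored policy among those that appear safe and nearly optimal. This locates the whole set $\mathcal Q^\star$.

Phase II freezes the model and plans a sequence of *anchors* near $\mathcal Q^\star$. Near an anchor, the error of the frozen model is almost constant. Certifying a constraint therefore reduces to estimating one scalar, which permits a margin with the exact variance constant.

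### 3.2 Estimates

Fix $\delta\in(0,1/e]$ and put
$$\beta=\log\frac1\delta,\quad L_t=4\log\frac{4mXt}\delta,\quad K_t=5X^2L_t,\quad\tau_t=\frac1{\sqrt t},\quad\omega_t=\frac{4K_t^7}{\sqrt t}.$$
Let $N_t(x)$ count the visits to $x$ before episode $t$, and let $u_t(x)=1/\max\{1,N_t(x)\}$. Hats denote the empirical model at time $t$, in which unvisited triples give zero signals and lead to $s_1$. For $q\in\hat{\mathcal Q}_t$ define
$$\psi_t(q)=K_t\sum_xq(x)\sqrt{u_t(x)},\qquad\underline V_{j,t}(q)=\hat g_j^\top q-\psi_t(q),\qquad\ell_t(q)=\min_i\underline V_{i,t}(q).$$
Since $\|q\|_1\le X$, Cauchy–Schwarz gives
$$(2\psi_t(q))^2\le K_t^3\,u_t^\top q.\tag{1}$$

### 3.3 Learning Algorithm

**Phase I.** Episode $0$ uses any policy. In episode $t\ge1$, with all programs taken over $\hat{\mathcal Q}_t$:

1. Compute $\xi_t=\max_q\ell_t(q)$.
2. If $\xi_t\le\tau_t$, let $F_t=\{q:\ell_t(q)\ge\xi_t-\tau_t\}$.
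3. Otherwise compute $v_t=\max\{\underline V_{0,t}(q):\ell_t(q)\ge\tau_t\}$ and let
$$F_t=\{q:\ \ell_t(q)\ge0,\ \ \underline V_{0,t}(q)\ge v_t-H\tau_t/\xi_t\}.$$
4. Choose $q_t\in\arg\max_{q\in F_t}u_t^\top q$ and play $\pi^{q_t}$.

**The switch.** Let $n=\lceil T/K_T^{14}\rceil$. In Phase II, symbols without a time index are frozen at time $n$. If $\omega\le\min\{1,\xi/5\}$, form
$$\mathcal N=\{q\in\hat{\mathcal Q}:\ K^3u^\top q\le4\omega^2,\ \ \ell(q)\ge-2\omega,\ \ \underline V_0(q)\ge v-5H\omega/\xi\},$$
$$\hat\Lambda=\Big\{\lambda\ge0:\ \|\lambda\|_1\le H/\xi,\ \ \underline V_0(q)+\textstyle\sum_i\lambda_i\underline V_i(q)\le v+7H\omega/\xi\ \ \forall q\in\hat{\mathcal Q}\Big\}.$$
If both sets are nonempty, Phase II starts in episode $n$. In every other case Phase I runs to the end.

**Phase II: planning.** Put $\rho=\sqrt\omega$ and $\zeta=\omega^{5/4}$. Split the remaining episodes into blocks $I_l=[n+n_l,\,n+n_{l+1})$, truncated at $T$, where
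$$n_0=0,\qquad n_1=n,\qquad n_{l+1}=\lceil(1+1/\beta)n_l\rceil\quad(l\ge1).$$

A *plan* assigns an anchor $\tilde q^l\in\mathcal N$ to each block. It determines heavy sets and sample quotas,
$$\mathcal H_l=\{x:\tilde q^l(x)\ge\rho\},\qquad N^l(x)=\Big\lfloor\Big[\sum_{k<l}|I_k|\,\tilde q^k(x)-3\rho n_l\Big]_+\Big\rfloor\quad(x\in\mathcal H_l).$$
Let $W_j^l$ be the empirical value function of $\pi^{\tilde q^l}$ for signal $j$, and let $Y_j^l=Y_j[W^l_j]$. If some quota is zero, as in block $0$, set $\epsilon_i^l=\infty$. Otherwise put $b_l=\beta+\log(8m\beta T/n_l)$ and
$$\epsilon_i^l=\Bigg(2b_l\sum_{x\in\mathcal H_l}\frac{\tilde q^l(x)^2\big(\widehat{\mathrm{Var}}_x(Y_i^l)+K\sqrt{u(x)}\big)}{N^l(x)}\Bigg)^{1/2}+\frac{2Hb_l}{\min_{x\in\mathcal H_l}N^l(x)}+\zeta.$$
Let $\bar\epsilon_i^l=\min\{\epsilon_i^l,2\omega\}$. Among plans with anchors in a finite $\omega$-net of $\mathcal N$ (in $\ell_1$), select one minimizing
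$$\sum_l|I_l|\max_{\lambda\in\hat\Lambda}\lambda^\top\bar\epsilon^l.\tag{2}$$

**Phase II: execution.** At the start of block $l$, let $\bar Y_i^l(x)$ be the average of $Y_i^l$ over the first $N^l(x)$ Phase II observations at $x$. Set
$$\hat B_i^l=\sum_{x\in\mathcal H_l}\tilde q^l(x)\big(\bar Y_i^l(x)-\hat{\mathbb E}_xY_i^l\big),\qquad c_i^l=\min\{\epsilon_i^l-\hat B_i^l,\ \omega\}.$$
If a quota is zero or has not been met, set $c_i^l=\omega$ instead. Throughout the block, play $\pi^q$, where $q$ solves
$$\max\big\{\hat g_0^\top q:\ q\in\mathcal N,\ \ \|q-\tilde q^l\|_1\le\rho,\ \ \hat g_i^\top q\ge c_i^l\ \ \forall i\big\}.\tag{3}$$
If (3) is infeasible, play the Phase I proposal $\pi^{q_n}$.

## 4 Theoretical Analysis

We state the guarantees and the lemmas behind them, and then prove the theorems. The lemmas are proved in the appendices.

### 4.1 Strong Regret Bounds

Let $t_0$ be the least integer such that $\omega_t\le\Xi/5$ for all $t\ge t_0$. It is $\tilde O(\Xi^{-2})$ and does not depend on $T$.

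**Theorem 4.1 (Upper bounds).**

(a) For all $T$ and $\delta$, with probability at least $1-\delta$, PlanCAM satisfies
$$\mathcal R_T(r)\le\frac{137HK_T^{14}}{\Xi}\sqrt T,\qquad\mathcal R_T(d)\le H+\frac{320K_{t_0}^{14}}\Xi.$$

(b) Fix the CMDP. If $T\to\infty$ and $\delta=\delta_T\to0$ with $\log(1/\delta)=T^{o(1)}$, then
$$\mathbb E\,\mathcal R_T(r)\le(\Gamma+o(1))\sqrt{8T\log(1/\delta)}.$$

Call a CMDP $M'$ *$\kappa$-close* to $M$ if each of its laws $\nu'_x$ and $\mathcal L'$ has a density in $[e^{-\kappa},e^\kappa]$ with respect to the corresponding law of $M$.

**Theorem 4.2 (Lower bound).** Fix $M$ and $\kappa>0$. Let $\delta=\delta_T\to0$ with $\log(1/\delta)=o(T)$. For each $T$, take any learner such that $\mathbb P_{M'}(\mathcal R_T(d)>\sqrt T)\le\delta$ for every $M'$ that is $\kappa$-close to $M$. Then, for every $\varepsilon>0$,
$$\mathbb P_M\Big(\mathcal R_T(r)\ge(\Gamma-\varepsilon)\sqrt{8T\log(1/\delta)}\Big)\to1.$$

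For small $\kappa$, every $\kappa$-close instance has Slater gap at least $\Xi/2$. By Theorem 4.1(a), PlanCAM therefore meets this hypothesis for large $T$ in the regime of Theorem 4.1(b). Hence **Theorem 4.1(b) holds with equality**.

**Corollary 4.3 (Trade-off in expectation).** Let $\gamma\in[0,1/2)$. With $\delta=T^{\gamma-1/2}$, PlanCAM satisfies $\mathbb E\mathcal R_T(d)=\tilde O(T^\gamma+1/\Xi)$ and
$$\mathbb E\mathcal R_T(r)=(2\Gamma+o(1))\sqrt{(1-2\gamma)\,T\log T}.$$
No learner whose expected strong violation is at most $T^{\gamma+o(1)}$, uniformly over the $\kappa$-close instances, has a smaller leading constant.

In particular, near-constant expected violation costs $(2\Gamma+o(1))\sqrt{T\log T}$.

### 4.2 Last-Iterate Convergence

**Theorem 4.4.** On the event of Theorem 4.1(a), every $\pi_t$ with $t\ge t_0$ is feasible, and
$$V^\star-V_0^{\pi_t}\le\frac{68HK_T^{14}}{\Xi\sqrt t}\qquad\text{for all }1\le t<T.$$

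### 4.3 Key Lemmas

For a feasible policy, write $G(\pi)=\frac\Xi H(V^\star-V_0^\pi)\in[0,\Xi]$. The first two lemmas concern Phase I run forever, which agrees with PlanCAM until the switch.

**Lemma 4.5 (Estimation and exploration).** There are events $\mathcal E_t$, determined by the first $t$ episodes, with $\mathbb P(\mathcal E_t^c)\le\delta/t^2$ and $\mathbb P(\bigcap_t\mathcal E_t)\ge1-\delta/2$. On $\mathcal E_t$:

(a) For all $x,j,W$, the empirical mean and variance of $Y_j[W]$ at $x$ are within $K_t\sqrt{u_t(x)}$ of the true ones.

(b) For all $\pi,j$, both $|\hat g_j^\top\hat q^\pi-V_j^\pi|$ and $\|\hat q^\pi-q^\pi\|_1$ are at most $\psi_t(\hat q^\pi)$.

(c) For all feasible $\pi$, $\ K_t^2\,u_t^\top q^\pi\le K_t^3\,u_t^\top\hat q^\pi\le\omega_t(G(\pi)+\omega_t)$.

Part (c) says that all nearly optimal feasible policies are well explored, including those never played.

**Lemma 4.6 (Phase I).** On $\mathcal E_t$ we have $\xi_t\le\Xi$. The policy $\pi^{q_t}$ violates each constraint by at most $2\omega_t$ and has reward at least $V^\star-9H\omega_t/\Xi$. If $\omega_t\le\Xi/5$, then it is feasible, $\xi_t\ge\Xi/2$, and $V^\star-7H\omega_t/\Xi\le v_t\le V^\star$.

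**Lemma 4.7 (Localization).** Suppose $\mathcal E_n$ holds and $\omega\le\min\{1,\xi/5\}$.

(a) $\Lambda^\star\subseteq\hat\Lambda$, and $\hat q^\pi\in\mathcal N$ for every feasible $\pi$ with $G(\pi)\le3\omega$.

(b) If $\hat q^\pi\in\mathcal N$, then $\psi(\hat q^\pi)\le\omega$, $\ \min_iV_i^\pi\ge-2\omega$ and $V_0^\pi\ge V^\star-17H\omega/\Xi$.

(c) Let $B_j^l=\sum_{x\in\mathcal H_l}\tilde q^l(x)(\mathbb E_x-\hat{\mathbb E}_x)Y_j^l$. If $\hat q^\pi\in\mathcal N$ and $\|\hat q^\pi-\tilde q^l\|_1\le\rho$, then
$$|V_j^\pi-\hat g_j^\top\hat q^\pi-B_j^l|\le\zeta.$$

Let $\mathcal X^\star$ be the union of the supports of the elements of $\mathcal Q^\star$. Call a schedule *regular* if it is positive on $\mathcal X^\star$ during its first interval. Define $\Gamma_\eta$ like $\Gamma$, with $w(z)+\eta\mathbf 1$ in place of $w(z)$.

**Lemma 4.8 (Geometry).**

(a) $\mathrm{dist}_1(q^\pi,\mathcal Q^\star)\le C\big([V^\star-V_0^\pi]_++\max_i[-V_i^\pi]_+\big)$.

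(b) For all sufficiently small $y\ge0$ and all $q\in\mathcal Q^\star$, some policy $\pi'$ satisfies $V_i^{\pi'}\ge y_i$ for all $i$, $\ V_0^{\pi'}\ge V^\star-\mathsf P(y)$, and $\|q^{\pi'}-q\|_1\le C\|y\|_\infty$.

(c) Restricting to regular schedules does not change $\Gamma$, and $\Gamma_\eta\to\Gamma$ as $\eta\downarrow0$.

**Lemma 4.9 (Cost of the plan).** In the regime of Theorem 4.1(b), on $\mathcal E_n$, the selected plan satisfies
$$\sum_l|I_l|\,\mathsf P(\bar\epsilon^l)\le(\Gamma+o(1))\sqrt{8T\beta}.$$
If $\mathcal Q^\star$ is a single point, every plan satisfies this bound.

### 4.4 Proofs of the Main Theorems

Generate the Phase II observations at each $x$ from a fresh i.i.d. sequence. Then $\hat B_i^l$ is defined whenever $\epsilon_i^l<\infty$, whether or not the quotas are met. Given Phase I, the plan is fixed, and $\hat B_i^l-B_i^l$ is a sum of independent centered variables bounded by $2H/\min_xN^l(x)$.

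Bernstein's inequality states that such a sum, with terms bounded by $c$ and total variance $\mathsf v$, exceeds $\sqrt{2\mathsf vb}+cb$ in absolute value with probability at most $2e^{-b}$. Lemma 4.5(a) bounds $\mathsf v$ by the sum inside $\epsilon_i^l$. Hence, conditionally on any Phase I history in $\mathcal E_n$,
$$\mathbb P\big(|\hat B_i^l-B_i^l|>\epsilon_i^l-\zeta\big)\le2e^{-b_l},\qquad\mathbb E|\hat B_i^l-B_i^l|\le\sqrt{\mathsf v}\le\epsilon_i^l/\sqrt\beta.\tag{4}$$

**Proof of Theorems 4.1(a) and 4.4.** Every block except the last has $|I_l|\ge n_l/\beta$, so $\sum_ln_l/\beta\le2T$. Thus $\sum_{l\ge1}2me^{-b_l}\le\delta/2$. With probability at least $1-\delta$, all $\mathcal E_t$ hold and none of the deviations in (4) occurs. We work on this event.

Every Phase II policy is feasible. For the fallback policy this is Lemma 4.6. For a solution $q$ of (3), there are two cases:

- If $c_i^l=\omega$, then $V_i^{\pi^q}\ge\hat g_i^\top q-\psi(q)\ge0$.
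- Otherwise, Lemma 4.7(c) gives $V_i^{\pi^q}\ge\epsilon_i^l-\hat B_i^l+B_i^l-\zeta\ge0$.

So only Phase I episodes before $t_0$ can violate a constraint. Minimality of $t_0$ gives $\sqrt{t_0-1}\le20K_{t_0}^7/\Xi$, and therefore
$$\mathcal R_T(d)\le H+\sum_{1\le t<t_0}2\omega_t\le H+16K_{t_0}^7\sqrt{t_0-1}\le H+320K_{t_0}^{14}/\Xi.$$

The reward gap is at most $9H\omega_t/\Xi$ in Phase I and at most $17H\omega/\Xi$ in Phase II. Since $\omega\le4K_T^{14}/\sqrt T$, Theorem 4.4 follows. Summing over $t$ gives the regret bound. ∎

**Proof of Theorem 4.1(b).** In this regime,
$$K_T=T^{o(1)},\qquad n=T^{1-o(1)},\qquad\omega=T^{-1/2+o(1)},\qquad\zeta=o(T^{-1/2}).$$
By Lemmas 4.5 and 4.6, the first $n$ episodes have expected regret $O(K_T^7\sqrt n)=O(\sqrt T)$. The event $\mathcal E_n^c$ contributes at most $HT/n^2=o(1)$. Now condition on a history in $\mathcal E_n$. For large $T$ the switch occurs, by Lemmas 4.6 and 4.7(a).

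*Step 1: the gap in a block.* Let
$$y_i=\min\{\epsilon_i^l+|\hat B_i^l-B_i^l|+\zeta,\ 2\omega\},$$
with $y_i=2\omega$ if a quota is zero or unmet. By Lemmas 4.5(b), 4.7(b) and 4.8(a), the anchor lies within $C\omega$ of a point of $\mathcal Q^\star$. Apply Lemma 4.8(b) to that point and $y$ to obtain $\pi'$.

This policy is feasible with $G(\pi')\le2\omega$, so $q'=\hat q^{\pi'}\in\mathcal N$. Also $\|q'-\tilde q^l\|_1\le C\omega\le\rho$. If $y_i=2\omega$, then $\hat g_i^\top q'\ge\omega\ge c_i^l$. Otherwise Lemma 4.7(c) gives
$$\hat g_i^\top q'\ge y_i-B_i^l-\zeta\ge\epsilon_i^l-\hat B_i^l\ge c_i^l.$$
Thus $q'$ is feasible for (3). Apply Lemma 4.7(c) with $j=0$ to both $q'$ and the solution of (3). The term $B_0^l$ cancels, leaving
$$V^\star-V_0^{\pi_t}\le\mathsf P(y)+2\zeta\qquad(t\in I_l).\tag{5}$$

*Step 2: the quotas are met.* Since (3) is always feasible, $\|q^{\pi_t}-\tilde q^l\|_1\le\rho+\omega\le2\rho$ for every $l$ and $t\in I_l$. A missed quota therefore forces a visit count to fall at least $\rho n_l$ below the sum of its conditional means. By Azuma's inequality this has probability at most $e^{-\rho^2n_l/2}\le e^{-2\sqrt n}$. After a union bound, missed quotas contribute $o(1)$ to the expected regret.

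*Step 3: summation.* When the quotas are met,
$$y_i\le\bar\epsilon_i^l+\zeta+\chi_i,\qquad\chi_i=|\hat B_i^l-B_i^l|\,\mathbf 1\{\epsilon_i^l\le2\omega\}.$$
By (4), $\mathbb E\chi_i\le\bar\epsilon_i^l/\sqrt\beta$. The function $\mathsf P$ is monotone, subadditive and positively homogeneous. Splitting $\chi$ into its coordinates thus gives $\mathbb E\,\mathsf P(\chi)\le m\mathsf P(\bar\epsilon^l)/\sqrt\beta$. By (5), the expected regret of Phase II is at most
$$\Big(1+\frac m{\sqrt\beta}\Big)\sum_l|I_l|\,\mathsf P(\bar\epsilon^l)+C\zeta T+o(1).$$
Since $\beta\to\infty$, Lemma 4.9 completes the proof. ∎

**Proof of Theorem 4.2.** Fix $c\in(0,1)$ and $\eta>0$. Put
$$\theta=\sqrt{2\beta/T},\qquad w_t=\frac1T\sum_{k<t}q^{\pi_k}.$$
Then $\theta\to0$ and $2\theta T=\sqrt{8T\beta}$.

*Step 1: alternative instances.* A *direction* for constraint $i$ is a family $\phi_x=a(x)Y_i[W]$, with fixed $a\in\mathbb R^{\mathcal X}$ and fixed $W$. Obtain $M'$ by reweighting the observation law at each $x$ proportionally to $e^{-\theta\phi_x}$. At $x_0$ this applies the same tilt to each of the $H$ threshold samples. So $M'$ is a valid CMDP, and it is $\kappa$-close to $M$ for large $T$. Define
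$$D_\phi(q)=\sum_xq(x)\,\mathrm{Cov}_x(Y_i^{\pi^q},\phi_x),\qquad J_\phi(w)=\sum_xw(x)\,\mathrm{Var}_x(\phi_x).$$
The tilt changes $\mathbb E_xY_i^\pi$ by $-\theta\,\mathrm{Cov}_x(Y_i^\pi,\phi_x)+O(\theta^2)$, and it changes $q^\pi$ by $O(\theta)$. Apply the simulation identity (10) of Appendix A with $M'$ in place of the empirical model. Uniformly in $\pi$,
$$V_i^\pi(M')=V_i^\pi-\theta D_\phi(q^\pi)+O(\theta^2).\tag{6}$$

*Step 2: the learner respects $M'$ until it can rule it out.* Let $\mathcal F_t$ be generated by the first $t$ episodes and $\pi_0,\dots,\pi_t$. Let $\varsigma$ be the last $t<T$ with $J_\phi(w_t)\le c$. This is a stopping time, because $J_\phi(w_t)$ is nondecreasing and $w_{t+1}$ is $\mathcal F_t$-measurable.

Let $Z=\log(d\mathbb P_M/d\mathbb P_{M'})$ on $\mathcal F_\varsigma$. An observation at $x$ contributes $\theta\phi_x+\log\mathbb E_xe^{-\theta\phi_x}$. This term is $O(\theta)$, and under $M$ it has mean $\frac{\theta^2}2\mathrm{Var}_x(\phi_x)+O(\theta^3)$. The conditional means of the episodes' contributions therefore sum to at most $c\beta+o(\beta)$. The remaining martingale has variance $O(T\theta^2)=O(\beta)$. By Chebyshev's inequality, $\mathbb P_M(Z>\frac{1+c}2\beta)\to0$.

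The event $E=\{\sum_{t\le\varsigma}[-V_i^{\pi_t}(M')]_+>\sqrt T\}$ lies in $\mathcal F_\varsigma$, and $\mathbb P_{M'}(E)\le e^{-\beta}$ by hypothesis. Hence
$$\mathbb P_M(E)\le o(1)+e^{(1+c)\beta/2}e^{-\beta}\to0.$$
By (6), with probability tending to one under $M$,
$$\sum_{t<T:\ J_\phi(w_t)\le c}\big[\theta D_\phi(q^{\pi_t})-V_i^{\pi_t}\big]_+\le\sqrt T+O(T\theta^2)=o(\theta T).\tag{7}$$

*Step 3: finitely many directions suffice.* Take $(q,w)\in\mathcal Q\times[0,1]^{\mathcal X}$ and write $\sigma=\sigma_i(q,w+\eta\mathbf 1)$. Choose
$$\phi_x=\frac{c\,q(x)}{(w(x)+\eta)\,\sigma}\,Y_i^{\pi^q},$$
or $\phi=0$ if $\sigma=0$. Then $D_\phi(q)=c\sigma$ and $J_\phi(w)\le c^2$.

The functions $D_\phi$ and $\sigma_i(\cdot,\cdot+\eta\mathbf 1)$ are continuous, by the remark after (12) in Appendix B. So the inequalities $J_\phi<c$ and $D_\phi>c\,\sigma_i(\cdot,\cdot+\eta\mathbf 1)-\eta$ hold in a neighborhood of $(q,w)$. By compactness, finitely many such neighborhoods cover the domain. Summing (7) over their directions gives, with probability tending to one and for every $i$,
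$$\sum_{t<T}\big[\theta c\,\sigma_i(q^{\pi_t},w_t+\eta\mathbf 1)-\theta\eta-V_i^{\pi_t}\big]_+=o(\theta T).$$
Since $V^\star-V_0^\pi\ge\sum_i\lambda_iV_i^\pi$ for every $\lambda\in\Lambda^\star$, it follows that
$$\frac{\mathcal R_T(r)}{\theta T}\ge\frac cT\sum_{t<T}f(q^{\pi_t},w_t+\eta\mathbf 1)-\frac{H\eta}\Xi-o(1).\tag{8}$$

*Step 4: comparison with a schedule.* With probability at least $1-\delta$ we have $\mathcal R_T(d)\le\sqrt T$. We may also assume $\mathcal R_T(r)\le2\Gamma\theta T$, since otherwise the claimed inequality holds.

Let $q_t^\circ$ be a point of $\mathcal Q^\star$ nearest to $q^{\pi_t}$. Lemma 4.8(a) gives $\frac1T\sum_t\|q^{\pi_t}-q_t^\circ\|_1=o(1)$. The schedule $q(z)=q^\circ_{\lfloor zT\rfloor}$ therefore has $w(z)=w_{\lfloor zT\rfloor}+o(1)$ uniformly in $z$. As $f(\cdot,\cdot+\eta\mathbf 1)$ is bounded and uniformly continuous, the right side of (8) is at least $2c\Gamma_\eta-H\eta/\Xi-o(1)$. Take $c$ near $1$ and $\eta$ near $0$, and apply Lemma 4.8(c). ∎

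**Proof of Corollary 4.3.** By Lemmas 4.5 and 4.6, Phase I has expected violation at most $3H+320K_{t_0}^{14}/\Xi$. On $\mathcal E_n$, Phase II violates a constraint with probability at most $\delta/2$, and then by at most $2\omega$ per episode. Its expected violation is thus at most $\delta\omega T+HT/n^2=\tilde O(T^\gamma)$.

The regret formula follows from Theorems 4.1 and 4.2. For any other learner, Markov's inequality gives the hypothesis of Theorem 4.2 with $\delta=T^{\gamma-1/2+o(1)}$. ∎

## 5 An Example Where Switching Is Necessary

When $H=1$, a constant schedule is optimal. Indeed, the variances $\mathsf v_i(x)=\mathrm{Var}_x(Y_i^\pi)$ then do not depend on $\pi$, so
$$\int_0^1\sigma_i(q,w)\,dz=2\int_0^1\Big\|\frac d{dz}\big(\sqrt{\mathsf v_i(x)\,w(z)(x)}\big)_x\Big\|_2dz\ge2\sigma_i\big(w(1),w(1)\big).$$
Weighting by any $\lambda\in\Lambda^\star$ gives $\Gamma=\min_{q\in\mathcal Q^\star}f(q,q)$.

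This already fails for $H=2$. Take one constraint with fixed threshold $1/5$, deterministic utilities $d$, and rewards $r=1-d$.

- At $s_1$, action *stop* has utility $1/10$ and leads to state $\mathsf L$.
- Action *go* has utility $0$ and leads to $\mathsf L$ or $\mathsf R$ with equal probability.
- At $\mathsf L$ both actions have utility $0$. At $\mathsf R$ they have utilities $0$ and $1$.

Let $y$ be the probability of *go*, and $b$ the probability of the utility-one action at $\mathsf R$. Here $\Lambda^\star=\{1\}$, and a policy is optimal exactly when its constraint is tight. This means $yb/2=(1+y)/10$ with $y\in[1/4,1]$.

Only *go* is noisy, with variance $b^2/4$, so $f=(1+y)/(10\sqrt{w(\textit{go})})$. Every constant schedule therefore has value
$$f(q,q)=\frac{1+y}{10\sqrt y}\ge\frac15.$$
Playing $y=1$ until $z=4/13$ and $y=1/4$ afterwards gives
$$\Gamma\le\frac15\sqrt{\frac4{13}}+\frac12\Big(\sqrt{\frac{25}{52}}-\sqrt{\frac4{13}}\Big)=\frac{\sqrt{13}}{20}<\frac15.$$

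By (8), a learner as in Theorem 4.2 with $\frac1T\sum_t\|q^{\pi_t}-q\|_1\to0$ in probability pays the constant $f(q,q)$. On this instance, settling on a single optimal policy is thus strictly suboptimal. It is better to sample the uncertain transition heavily at first, and then move to a policy that is less sensitive to it.

## 6 Conclusion

On every CMDP satisfying Slater's condition, keeping the strong violation bounded with confidence $1-\delta$ costs $(\Gamma+o(1))\sqrt{8T\log(1/\delta)}$ in strong regret, in the regime of Theorem 4.1(b). Last-iterate convergence adds nothing to this leading term, and tolerating $\sqrt T$ violation does not reduce it.

The characterization concerns Markov policies and step-dependent kernels. We leave open the constant for history-dependent policies, the optimal lower-order terms, and the complexity of computing an optimal schedule.

## Appendix A. Properties of the Model and of Phase I

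We use $X\ge2$, $SH\le X-1$ and $L_t\ge8$ without comment. Time indices are dropped when only one time is involved.

### A.1 Proof of Lemma 4.5

**The events.** Let $\mathcal C_t$ be the event that, for all $x,j$, all states $y$ and all $k\in\{0,1,2\}$,
$$\big|\sqrt{\hat p_x(y)}-\sqrt{p_x(y)}\big|\le\sqrt{L_tu_t(x)},\qquad\big|(\hat{\mathbb E}_x-\mathbb E_x)\big[(\tilde g_j/H)^k\mathbf 1\{s'=y\}\big]\big|\le\sqrt{L_tu_t(x)}.\tag{9}$$
These bounds are trivial at unvisited triples. For a fixed positive sample size, each fails with probability at most $2e^{-L_t}$. For the first this follows from Chernoff's bound and $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, and for the second from Hoeffding's inequality. A union bound gives
$$\mathbb P(\mathcal C_t^c)\le14mX^2t\,e^{-L_t}\le\delta/(16t^3).$$

Write $U_k(\pi)=u_k^\top q^\pi$ and $\hat U_k(\pi)=u_k^\top\hat q_k^\pi$. Let $Z_k\in[0,X]$ be the sum of $u_k$ along the trajectory of episode $k$. Its conditional mean is $U_k(\pi_k)$, and counting visits gives $\sum_{k=1}^tZ_k\le X(2+\log t)$.

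Since $e^{-a}\le1-a/2$ on $[0,1]$, the process $\exp\big(\sum_k(U_k(\pi_k)/2-Z_k)/X\big)$ is a supermartingale. So, except with probability $e^{-L_t}\le\delta/(16t^3)$,
$$\sum_{k=1}^tU_k(\pi_k)\le2X(2+\log t)+2XL_t\le K_t.$$
Let $\mathcal E_t$ be the intersection of this event with all $\mathcal C_k$ for $t/2<k\le t$. The stated probability bounds follow by summation.

**Part (a).** Expand $Y_j[W]$ and its square over the indicators $\mathbf 1\{s'=y\}$. By (9), the errors in the first two moments are at most $2SH\sqrt{Lu}$ and $4SH^2\sqrt{Lu}$. As $|Y_j[W]|\le2H$, the variance error is at most $12SH^2\sqrt{Lu}\le K\sqrt u$.

**Part (b).** Telescoping the true Bellman equations along the empirical flow gives
$$\hat g_j^\top\hat q^\pi-V_j^\pi=\sum_x\hat q^\pi(x)\,(\hat{\mathbb E}_x-\mathbb E_x)Y_j^\pi.\tag{10}$$
Together with (a), this proves the first bound. Propagating errors forward through the steps gives the second:
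$$\|\hat q^\pi-q^\pi\|_1\le H\sum_x\hat q^\pi(x)\|\hat p_x-p_x\|_1\le\psi(\hat q^\pi).$$

In particular, on $\mathcal C_t$,
$$V_j^\pi-2\psi_t(\hat q^\pi)\le\underline V_{j,t}(\hat q^\pi)\le V_j^\pi.$$
Hence $\xi_t\le\Xi$, and $v_t\le V^\star$ whenever $v_t$ is defined.

**Part (c).** By (9), $\hat p_x(y)\le(1+1/X)p_x(y)+(1+X)Lu(x)$. Let $\hat\Phi_{h+1}\le H$ be the empirical value function of $\pi$ for the reward $u$. Then
$$u(x)+\hat p_x\hat\Phi_{h+1}\le X^2L\,u(x)+(1+1/X)\,p_x\hat\Phi_{h+1}.$$
Unrolling gives $\hat U\le eX^2L\,U$. The argument is symmetric in the two models, so on $\mathcal C_k$,
$$\hat U_k(\pi)\le K_kU_k(\pi),\qquad U_k(\pi)\le K_k\hat U_k(\pi).\tag{11}$$
This proves the first inequality of (c).

For the second, put $K=K_t$ and choose $k\in(t/2,t]$ with $U_k(\pi_k)\le2K/t$. Fix a feasible $\pi$ and set
$$G=G(\pi),\qquad\mathsf e=2\psi_k(\hat q_k^\pi),\qquad\vartheta=\frac{\tau_k}{\tau_k+G+\mathsf e}.$$
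Let $q^c$ attain $\xi_k$ if $\xi_k\le\tau_k$, and attain $v_k$ otherwise. We claim that $q=(1-\vartheta)q^c+\vartheta\hat q_k^\pi$ lies in $F_k$. Note that $\ell_k$ is concave and $\ell_k(\hat q_k^\pi)\ge-\mathsf e$.

- If $\xi_k\le\tau_k$, then $\ell_k(q)\ge\xi_k-\vartheta(\tau_k+\mathsf e)\ge\xi_k-\tau_k$.
- Otherwise $\ell_k(q)\ge\tau_k-\vartheta(\tau_k+\mathsf e)\ge0$, and
$$v_k-\underline V_{0,k}(q)\le\vartheta(V^\star-V_0^\pi+\mathsf e)\le\frac H\Xi\vartheta(G+\mathsf e)\le\frac{H\tau_k}{\xi_k}.$$

Since $q_k$ maximizes $u_k^\top q$ over $F_k$, we get $\vartheta\hat U_k(\pi)\le\hat U_k(\pi_k)\le2K^2/t$.

Let $R=(K^3\hat U_k(\pi))^{1/2}$. Then $R\ge\mathsf e$ by (1), and $R\ge\tau_k$ because $u_k(x_0)=1/k$. With $a=2K^5/\sqrt t$ we obtain $R^2\le a(G+2R)$, and hence $R^2\le2aG+4a^2$. Finally, (11) and $U_t\le U_k$ give
$$K^3\hat U_t(\pi)\le K^2R^2\le\omega_t(G+\omega_t).\qquad∎$$

### A.2 Proof of Lemma 4.6

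The bounds $\xi_t\le\Xi$ and $v_t\le V^\star$ were shown above. Let $\pi^\star$ be optimal, and let $\pi^0$ attain $\Xi$. By (1) and Lemma 4.5(c), $2\psi_t(\hat q^{\pi^\star})\le\omega_t$. So $\xi_t\ge-\omega_t$ and $\ell_t(q_t)\ge-2\omega_t$, which bounds the violation.

If $\omega_t>\Xi/5$, the reward bound is trivial. Otherwise the same lemma gives $2\psi_t(\hat q^{\pi^0})\le\Xi/2$. Thus $\xi_t\ge\Xi/2>\tau_t$ and $\ell_t(q_t)\ge0$, which proves feasibility.

Mix $\hat q^{\pi^\star}$ with $\hat q^{\pi^0}$, giving the latter weight $4\omega_t/\Xi$. The mixture has $\ell_t\ge\omega_t\ge\tau_t$ and $\underline V_{0,t}\ge V^\star-3\omega_t-4H\omega_t/\Xi$. Hence $v_t\ge V^\star-7H\omega_t/\Xi$. The reward of $\pi^{q_t}$ is at least $v_t-2H\tau_t/\Xi$, which gives the remaining claim. ∎

## Appendix B. Proof of Lemma 4.7

**Parts (a) and (b).** Since $\omega\le\xi/5\le\Xi/5$, Lemma 4.6 gives $\Xi/2\le\xi\le\Xi$ and $v\le V^\star\le v+7H\omega/\Xi$. Together with $\underline V_j(\hat q^\pi)\le V_j^\pi$, this shows $\Lambda^\star\subseteq\hat\Lambda$.

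If $\pi$ is feasible with $G(\pi)\le3\omega$, Lemma 4.5(c) gives $K^3u^\top\hat q^\pi\le4\omega^2$. Then $\psi(\hat q^\pi)\le\omega$ by (1). Hence $\ell(\hat q^\pi)\ge-2\omega$ and $\underline V_0(\hat q^\pi)\ge V^\star-5H\omega/\Xi$, which proves (a).

Part (b) follows from (1), the definition of $\mathcal N$, and the same bounds on $\xi$ and $v$.

**Part (c).** Drop $j$ and $l$. Write $q=\hat q^\pi$, $\tilde\pi=\pi^{\tilde q}$ and $\Delta_h=V_h^\pi-W_h$, and let $Q^\pi$ be the true action-value function. For $h\ge1$, with $x=(h,s,a)$, the Bellman equations give
$$\Delta_h(s)=\sum_a(\pi_h-\tilde\pi_h)(a|s)\,Q_h^\pi(s,a)+\sum_a\tilde\pi_h(a|s)\big[(\mathbb E_x-\hat{\mathbb E}_x)Y^\pi+\hat p_x\Delta_{h+1}\big].$$
We also have $\tilde q_h(s)\|(\pi_h-\tilde\pi_h)(\cdot|s)\|_1\le2\sum_a|q-\tilde q|(h,s,a)$. Weighting by $\tilde q_h(s)$ and unrolling yields
$$\sum_s\tilde q_h(s)|\Delta_h(s)|\le2H\|q-\tilde q\|_1+\psi(\tilde q).\tag{12}$$

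*Remark.* The same calculation within the true model gives (12) without the term $\psi$. Hence $q\mapsto q(x)V^{\pi^q}_{j,h+1}(y)$ is continuous on $\mathcal Q$ whenever $p_x(y)>0$. This is the continuity used in Theorem 4.2.

By (10),
$$\hat g^\top q-V^\pi+B=\sum_x(q-\tilde q)(x)(\hat{\mathbb E}_x-\mathbb E_x)Y^\pi+\sum_{x\notin\mathcal H}\tilde q(x)(\hat{\mathbb E}_x-\mathbb E_x)Y[W]+\sum_x\tilde q(x)(\hat p_x-p_x)\Delta_{h+1}.$$
Put $\bar U=4\omega^2/K^3$, which bounds both $u^\top q$ and $u^\top\tilde q$. By Lemma 4.5(a) and Cauchy–Schwarz, the first two sums are at most $K\sqrt{2\rho\bar U}$ and $K\sqrt{X\rho\bar U}$ in absolute value.

For the third sum, (9) gives $|\hat p_x(y)-p_x(y)|\le2\sqrt{\hat p_x(y)Lu(x)}+Lu(x)$. Since $|\Delta_h|\le H$ and $\omega\le\rho$, (12) gives $\sum_{h\ge1,s}\tilde q_h(s)\Delta_h(s)^2\le3H^3\rho$. Cauchy–Schwarz over $(x,y)$ then bounds the third sum by
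$$2\sqrt{3LSH^3\rho\,\bar U}+SHL\,\bar U.$$

As $K\ge80X$ and $K^2\ge400X^3L$, each of these four terms is at most $\omega\sqrt\rho/4=\zeta/4$. ∎

## Appendix C. Geometry and Planning

We use Hoffman's (1952) bound. For every matrix $\mathbf A$ there is a constant $C$ such that, whenever $\{z:\mathbf Az\le b\}$ is nonempty, every $z$ lies within $C\|[\mathbf Az-b]_+\|_\infty$ of it.

### C.1 Proof of Lemma 4.8

**Part (a)** is Hoffman's bound for the system defining $\mathcal Q^\star$.

**Part (b).** Consider the optimal reward under the constraints $V_i^\pi\ge y_i$, for $\|y\|_\infty<\Xi$. By duality it is the minimum, over a fixed finite set of vectors $\lambda\ge0$, of
$$\max_\pi\Big(V_0^\pi+\sum_i\lambda_iV_i^\pi\Big)-\lambda^\top y.$$
For small $y$, only vectors that are minimizers at $y=0$ can attain the minimum, and these belong to $\Lambda^\star$. So the system
$$q'\in\mathcal Q,\qquad g_i^\top q'\ge y_i\ \ \forall i,\qquad g_0^\top q'\ge V^\star-\mathsf P(y)$$
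is feasible. Every $q\in\mathcal Q^\star$ violates it by at most $\|y\|_\infty$, and Hoffman's bound applies.

**Part (c).** By convexity, some $q^+\in\mathcal Q^\star$ is at least $\mu>0$ on $\mathcal X^\star$. Given a schedule and $\eta<\mu$, play $q^+$ for time $\eta/\mu$, then follow the schedule, and stop at time $1$. The result is regular.

The initial part contributes $2\sqrt{\eta/\mu}\,f(q^+,q^+)$ to the integral. The rest contributes at most $\int_0^1f(q,w+\eta\mathbf 1)$, because $f$ is nonincreasing in $w$ and here involves only coordinates in $\mathcal X^\star$. Writing $\Gamma^{\rm reg}$ for the value over regular schedules, we get
$$\Gamma_\eta\le\Gamma\le\Gamma^{\rm reg}\le\Gamma_\eta+\sqrt{\eta/\mu}\,f(q^+,q^+).$$
Now let $\eta\downarrow0$. ∎

### C.2 Proof of Lemma 4.9

**The multipliers.** Mix $q^{\pi^0}$ with a small multiple of the uniform policy's occupancy measure. This gives a feasible policy that visits every reachable triple. Applying Lemma 4.5(c) to it yields
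$$K\sqrt{u(x)}\le C\sqrt\omega\qquad\text{for every reachable }x.\tag{13}$$
For large $T$, every reachable triple has therefore been visited. Almost surely, the empirical model then reaches no other triples, so $\psi\le C\sqrt\omega$ on $\hat{\mathcal Q}$.

Consequently each $\lambda\in\hat\Lambda$ violates the inequalities defining $\Lambda^\star$ by at most $C\sqrt\omega$. Finitely many of these inequalities suffice, one per vertex of $\mathcal Q$. Hoffman's bound gives
$$\mathsf P(y)\le\max_{\lambda\in\hat\Lambda}\lambda^\top y\le\mathsf P(y)+C\sqrt\omega\,\|y\|_\infty\qquad(y\ge0).\tag{14}$$

**A reference plan.** Fix a regular schedule $q(\cdot)$. There is $\mu>0$ with $w(z)\ge\mu z$ on $\mathcal X^\star$. Put $z_l=n_l/T$, and consider any plan with
$$\|\tilde q^l-q(z_l)\|_1=O(\omega).\tag{15}$$
By Lemmas 4.5(b) and 4.7, the net contains such a plan. The schedule takes finitely many values, so the following hold for large $T$, uniformly in $l\ge1$.

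1. The heavy set $\mathcal H_l$ equals the support of $q(z_l)$, because $\omega=o(\rho)$ and $\rho\to0$.
2. On $\mathcal H_l$ we have $N^l(x)=(1+o(1))\,T\,w(z_l)(x)$. Indeed, earlier blocks containing a jump of the schedule have total length $O(n_l/\beta+1)$, all other errors are $O(\rho n_l+1)$, and $Tw(z_l)(x)\ge\mu n_l$.
3. Let $\pi=\pi^{q(z_l)}$. By (12), $W_i^l=V_{i,\cdot}^\pi+O(\omega)$ at the states that $\pi$ visits. With Lemma 4.5(a) and (13), this gives $\widehat{\mathrm{Var}}_x(Y_i^l)+K\sqrt{u(x)}=\mathrm{Var}_x(Y_i^\pi)+o(1)$ on $\mathcal H_l$.

The last two terms of $\epsilon_i^l$ are $O(b_l/n)+\zeta=o(T^{-1/2})$. Therefore
$$\epsilon_i^l\le\sqrt{\frac{2b_l}T}\Big(\sigma_i\big(q(z_l),w(z_l)\big)+\frac{o(1)}{\sqrt{z_l}}\Big)\qquad(l\ge1).$$

**Summation.** Block $0$ contributes $O(n\omega)=O(\sqrt T)$ to (2). For fixed $z\in(0,1)$ and large $T$, the index $l\ge1$ with $z_l\le z<z_{l+1}$ satisfies $z_l\to z$ and $b_l/\beta\to1$.

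On all blocks with $l\ge1$ we have $z_l\ge z/3$, $\ \sigma_i(q(z_l),w(z_l))\le Cz^{-1/2}$ and $b_l/\beta\le C\log(e/z)$. Dominated convergence and (14) now bound the objective (2) of the reference plan by
$$\sqrt{2\beta T}\,\Big(\int_0^1f\big(q(z),w(z)\big)\,dz+o(1)\Big).$$

The objective of the selected plan is no larger, and by (14) it dominates that plan's $\sum_l|I_l|\mathsf P(\bar\epsilon^l)$. Taking the infimum over regular schedules and using Lemma 4.8(c) proves the first claim.

If $\mathcal Q^\star$ is a single point, every plan satisfies (15) for the constant schedule, by Lemmas 4.5(b), 4.7(b) and 4.8(a). This proves the second claim. ∎
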